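# Keeping Many Options Open: Approximately Optimal Rules for Markov Bandits with Maintenance Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

When idle projects are costly to maintain and can be discarded for good, the Gittins index theorem fails. Forand (2010) solved this problem for two exponential projects. I study $n$ projects that are arbitrary finite Markov chains.

Suppose first that all projects have the same constant maintenance cost and that trials have nonnegative expected rewards. Then the best policy that always tries a maintained project of highest Gittins index earns, in the worst case, a fraction of exact order $1/\sqrt n$ of the optimal value. A rule computed in polynomial time always earns at least 30% of that value. A rule that tries the maintained projects in rotation earns at least 23%.

Suppose instead that no success ends experimentation, and allow rewards of either sign and state-dependent maintenance costs. Then, whatever $n$ is, a priority rule loses at most the largest possible value of one project together with its perpetual maintenance cost, plus an arbitrarily small error. With unrestricted state-dependent costs, approximating the optimal value within a factor $n^{1-\varepsilon}$ is NP-hard.

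## 1 Introduction

A laboratory with hundreds of candidate compounds can work on only a few at a time. The rest wait, and meanwhile their patents must be renewed and their samples stored. The laboratory must decide both what to work on next and which candidates are still worth paying for.

Forand (2010) modelled this as a multi-armed bandit in which idle projects have a maintenance cost and can be irreversibly discarded. For two exponential projects he found the optimal policy. It sometimes 'goes with the loser': the weaker project is tried first so that it can be dropped sooner. He also obtained a partial description for three projects, noted that even the definition of an index policy is unclear in this setting, and left general bandits as a question for future work.

I take up that question for any number of finite Markov projects. I do not characterise the exact optimum. Instead I construct rules with guarantees against it. There are three main results.

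1. **Staying with the winner can lose almost everything.** With a common maintenance cost and nonnegative rewards, its worst-case share of the optimal value is of exact order $1/\sqrt n$, even when discarding is optimal (Proposition 1).
2. **A constant share is always attainable.** Under the same assumptions, a rule computed from one linear program of polynomial size earns at least $3/10$ of the optimal value. With suitable discarding, trying the maintained projects in rotation earns at least $0.23$ of it (Propositions 2 and 3).
3. **When successes accumulate, the loss is at most one project.** If no success ends experimentation, rewards may have either sign and maintenance costs may depend on the state. Let $\Delta$ be the largest sum, over states, of a project's stand-alone value and the cost of maintaining it in that state forever. A priority rule loses at most $\Delta$ plus an arbitrarily small error, however many projects there are (Proposition 4).

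An example shows why the Gittins ranking fails. There are 10,000 projects, each costing 1 per idle period, and the experimenter is very patient. One trial reveals whether a project is good, which has probability $1/100$. A good project then pays 100 per trial for $T$ trials on average, where $T$ is large. A bad project pays nothing.

An experimenter who stays with the winner must exploit or discard the first good project she finds. Exploiting it is profitable only if fewer than 100 others are waiting, and among so few she expects at most one more good project. She earns at most $200T$. Now suppose she leaves the good projects idle and tests all the others first. She ends up holding about 100 projects, all good, and earns more than $4{,}990T$, less a testing bill that does not grow with $T$.

The closest earlier work is Forand's, whose argument against index policies follows Banks and Sundaram (1994). Without discarding, costs on idle projects can be absorbed into rewards (Varaiya, Walrand and Buyukkoc 1985), and the theorem of Gittins (1979) applies. With discarding, the same transformation produces stoppable bandits, for which index policies are known to be optimal under additional conditions (Glazebrook 1979; Whittle 1980). I use this transformation in Section 4.3. It shifts all payoffs by a constant that can dwarf the optimal value, so it does not preserve multiplicative guarantees. A deterministic relative of the problem is scheduling with rejection (Engels et al. 2003).

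Constant-factor guarantees are known for budgeted and finite-horizon bandits (Guha and Munagala 2007; Farias and Madan 2011; Gupta et al. 2011; Ma 2018). They are also known for costly search (Chawla et al. 2024; Bowers, Lindgren and Waggoner 2025). In those models, waiting alternatives carry no maintenance charge. Several of those policies never return to an alternative after leaving it. Gupta et al. showed that this can be costly with a finite horizon, and Proposition 1 shows that it is costly here too.

For restless bandits in which a fixed proportion of arms is pulled, Weber and Weiss (1990) prove asymptotic optimality under a stability condition. Zhang and Frazier obtain a loss of order $\sqrt n$ under discounting (2022), and a bounded loss over a finite horizon under a nondegeneracy condition (2021). Proposition 4 concerns one trial per period and needs no such condition. I know of no earlier guarantee of either kind for general bandits with maintenance costs.

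Several tools are borrowed. Imposing constraints only in expectation goes back to Whittle (1988). Rounding a linear program by random thinning or by priority dates follows Gupta et al. (2011), Skutella, Sviridenko and Uetz (2016) and Ma (2018). The retention probabilities in (4) are familiar from contention resolution (for example, Bruggmann and Zenklusen 2022). Proposition 3 was suggested by the factor-two guarantee for round-robin scheduling of Motwani, Phillips and Torng (1994).

Section 2 sets out the model and an upper bound on its value. Section 3 evaluates staying with the winner. Section 4 constructs the three rules. Section 5 treats negative rewards and unequal maintenance costs. Proofs are collected in the Appendix.

## 2 Model

There are $n\ge2$ independent projects and periods $t=0,1,\dots$. Project $i$ moves on a finite set $X_i$ and starts at $x_i^0$. Let $X$ be the disjoint union of these sets.

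In each period the experimenter first discards any projects she wishes, at no charge and for good. If none remains, she quits and earns nothing further. Otherwise she tries one maintained project. A trial in state $x$ has expected reward $r(x)$, net of direct costs. Every other maintained project stays in its state $y$ and costs $c(y)\ge0$.

The project on trial moves to $y$ with probability $P(x,y)$. With the remaining probability $1-\sum_yP(x,y)$, it produces a decisive success that ends experimentation. The discount factor is $\beta\in(0,1)$. Let $V$ be the optimal expected payoff, which a stationary policy attains. In statements about computation, all data are rational and written in binary.

The cost is *common* if $c(x)=c$ for all $x$. *Successes accumulate* if every row of $P$ sums to one, as in the classical bandit problem.

Forand's main model has the following discrete-time counterpart. The state is the belief $p$ that the project is good. A trial succeeds decisively with probability $pG$ and has reward $pG-\overline k$, where $\overline k>0$. A project becomes worthless once this reward would turn negative. The cost is common and rewards are nonnegative. Successes accumulate in the variant of his Section 5.2.

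The *stand-alone value* $v(x)$ is the optimal payoff from a single project in state $x$. It solves $v=\max\{0,\ r+\beta Pv\}$. Write $\bar v=\max_xv(x)$. Since $v\ge0$ and $v\ge r+\beta Pv$, under any policy

$$\text{the expected discounted rewards still to come from a project in state }x\text{ are at most }v(x).\tag{1}$$

Discounting can be replaced by random termination. In this *ending form* of the model, payoffs are undiscounted. A trial in state $x$ leads to $y$ with probability $\beta P(x,y)$ and ends experimentation with probability

$$\delta(x)=1-\beta\sum_yP(x,y)\ \ge\ 1-\beta .$$

Every policy has the same expected payoff in both forms.

### 2.1 Preliminaries: Plans and an Upper Bound

A *plan* for a project issues instructions for that project alone. Each instruction depends only on the project's own past and on private randomisation. The resulting random sequence is the plan's *run*. I use two standard facts.

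First, any policy induces a plan for each project: simulate the other projects privately and do what the policy would do. The run has the same distribution as the project's treatment under the policy (compare Bowers et al. 2025, Observation 2.1).

Second, consider a finite Markov decision process whose expected duration is bounded over all strategies. Its attainable expected state–action counts are exactly the nonnegative solutions of the flow-balance equations. Each solution is attained by a randomised stationary strategy (Altman 1999). Choosing plans under linear constraints on these counts is therefore a linear program.

Now take a common cost $c$ and use the ending form. A *countdown plan* attaches to its project a level $m\in\{2,\dots,n\}$, initially $n$. The level stands for the number of maintained projects. In state $x$ the plan has four possible instructions.

- **Try.** Collect $r(x)$ and stay at level $m$. The run ends with probability $\delta(x)$.
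- **Step down.** Move to level $m-1$, provided $m\ge3$.
- **Discard.** The run ends.
- **Commit.** Collect $v(x)$. The run ends.

A run is *final* if it ends by a trial or a commitment. For project $i$, let $R_i$ be the expected amount collected and $T_i(m)$ the expected number of trials at level $m$. Let $a_i(m)$ be the probability of reaching level $m$, and $f_i$ the probability that the run is final. Put

$$R=\sum_iR_i,\qquad C=c\sum_i\sum_{m=2}^n(m-1)T_i(m).$$

Define

$$U=\max\Big\{R-C:\ \sum_ia_i(m)\le m\ \text{ for }2\le m\le n,\quad \sum_if_i\le1\Big\}.\tag{2}$$

This is a linear program with $O(n|X|)$ variables.

**Lemma 1.** *If the cost is common, then $V\le U$, whatever the signs of the rewards.*

The multipliers in (2) are a rent $\rho_m$ for a place at level $m$ and a charge $\theta$ for ending experimentation. At these prices, each optimal plan solves the one-project problem

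$$g_m(x)=\max\big\{0,\ \ v(x)-\theta,\ \ g_{m-1}(x)-\rho_{m-1},\ \ r(x)-c(m-1)-\theta\delta(x)+\beta Pg_m(x)\big\},$$

where the third term is absent for $m=2$. Exact backward induction runs over the $2^n$ sets of maintained projects. This recursion runs only over their number.

To *execute* countdown plans, retain project $i$ at the outset with some probability $q_i$, independently across projects, and discard the rest. Each retained project follows its own plan. Instructions other than trials are carried out at once. A commitment means discarding all other projects and operating the remaining one optimally. Simultaneous commitments are resolved arbitrarily.

Until a commitment occurs, every maintained project has a trial pending. It remains to choose the order of these trials.

**Lemma 2.** *If $r\ge0$, then under any order the expected reward from executing countdown plans, before maintenance costs, is at least*

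$$\sum_iq_iR_i\prod_{j\ne i}(1-q_jf_j).\tag{3}$$

## 3 Benchmark: Staying-With-The-Winner

In the ending form, the Gittins index of a state is the largest ratio of expected reward to probability of ending. The maximum is over stopping rules that try the project at least once. A policy *stays with the winner* if every trial goes to a project of highest index among those maintained. It may discard in any way.

**Proposition 1.** *Consider instances with a common cost and $r\ge0$.*

*i. Fix any instance and any rule for choosing which maintained project to try. With suitable discarding, that rule earns at least $V/(4\sqrt n+8)$. In particular, some policy that stays with the winner earns this much.*

*ii. For every $n=m^2$ with $m\ge2$, there is an instance with $V>0$ in which every policy that stays with the winner earns at most $9V/\sqrt n$. The same bound holds for every policy that never returns to a project after leaving it. In this instance the projects are identical and have three states, and successes accumulate.*

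Adding worthless projects extends part *ii* to other values of $n$, up to a constant. The worst-case share earned by staying with the winner therefore has exact order $1/\sqrt n$. Up to a constant factor, the Gittins ranking guarantees no more than an arbitrary ranking does.

## 4 Approximately Optimal Experimentation with Maintenance Costs

### 4.1 When to Go with the Loser: A Countdown Rule

Take plans that solve (2). For a parameter $q\in(0,1]$, execute them with retention probabilities

$$q_i=\frac{1-e^{-qf_i}}{f_i}\le q,\tag{4}$$

where $q_i=q$ if $f_i=0$. The *countdown rule* always tries the project whose pending trial has the highest level. Ties are broken by a uniformly random order of the projects, drawn at the outset.

**Proposition 2.** *Suppose the cost is common and $r\ge0$. With $q=0.49$, the countdown rule earns at least $\frac3{10}U\ge\frac3{10}V$. It is computed from a linear program of polynomial size.*

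The guarantee holds for every number of projects, discount factor, transition law and size of the maintenance cost.

Priority goes to the trials that the plans find worth making while many projects wait. A quick test of a weak project can qualify, because it may free a place. A long exploitation of a strong project may not.

Thinning helps because a reward involves one project, whereas a maintenance payment involves two: one on trial and one waiting. Retaining a fraction $q$ of the projects scales rewards roughly by $q$ and maintenance costs by $q^2$. The difference covers the cost of running the plans without coordination.

### 4.2 Doing Without a Ranking: Rotation

A policy *rotates* if it goes through the projects in a fixed cyclic order and gives one trial to each that is still maintained. The *rotation rule* executes the same plans as above, with retention probabilities (4), in this order.

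**Proposition 3.** *Consider instances with a common cost and $r\ge0$.*

*i. With $q=0.318$, the rotation rule earns at least $0.23\,V$.*

*ii. For every $\varepsilon>0$, there is an instance with $V>0$ in which no rotating policy earns more than $(1/e+\varepsilon)V$.*

With many projects, equal attention combined with well-chosen discarding thus has a far better worst case than favouring the most promising project.

### 4.3 Accumulating Successes: Losing at Most One Project

Now suppose that successes accumulate. Rewards may have either sign, and maintenance costs may depend on the state. Return to the discounted form and define

$$s(x)=\frac{c(x)}{1-\beta},\qquad w=v+s,\qquad \Delta=\max_xw(x),\qquad \hat r=r+s-\beta Ps .$$

Imagine that the experimenter prepays perpetual maintenance, $S=\sum_is(x_i^0)$. She is then credited $\hat r(x)$ for each trial in state $x$ and $s(x)$ for each discard in state $x$. As verified in the Appendix, under every policy

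$$\text{expected payoff}=\text{expected discounted credits}-S.\tag{5}$$

Fix an integer $L\ge1$. A *dated plan* orders at most $L$ trials, followed by a discard. It gives each instruction a date in $\{0,\dots,L\}$, and dates never decrease along a run. An instruction that follows $k$ trials of the same project has *score* $\beta^k$ times its credit.

Let $y_i(\ell)$ be the expected total score of project $i$'s instructions dated $\ell$. Let $N_i(\ell)$ be the number of its trials dated $\ell$ or earlier. Define

$$W=\max\Big\{\sum_i\sum_{\ell=0}^L\beta^\ell y_i(\ell)-S:\ \ \sum_i\mathbf E N_i(\ell)\le\ell\ \text{ for }0\le\ell\le L\Big\}.\tag{6}$$

This is a linear program on the states $(x,k,\ell)$, with $O(|X|L^2)$ variables. The *calendar rule* runs plans that solve (6) independently. It always carries out the pending instruction with the earliest date, breaking ties by project number.

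The objective in (6) discounts a project's own trials twice, once through the date and once through $k$. The next two lemmas show that this costs little and that it makes the value of the program attainable.

**Lemma 3.** *Suppose successes accumulate. Let a policy quit by period $L$ and earn $V'$, and let $x_t$ be the state it tries in period $t$. Then*

$$W\ge V'-(1-\beta)\,\mathbf E\sum_t\beta^tw(x_t),$$

*where the sum is over periods with a trial.*

**Lemma 4.** *If successes accumulate, the calendar rule earns at least $W$.*

**Proposition 4.** *Suppose successes accumulate. Let $\varepsilon\in(0,1)$ and $L=\lceil\ln(n/\varepsilon)/(1-\beta)\rceil$.*

*i. For arbitrary rewards and maintenance costs, the calendar rule earns at least $V-\Delta-\varepsilon\bar v$.*

*ii. If the cost is common, it also earns at least $V-(4+\ln n+\varepsilon)\bar v$.*

*iii. There is an instance with $\Delta>0$ in which every rule that interleaves independent plans made only of trials and discards loses at least $\Delta/9$.*

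For example, suppose that each project pays a prize of at most 1, at most once, and that the cost is common, as in Forand's Section 5.2. Then the loss is at most $1+c/(1-\beta)+\varepsilon$. This holds for any number of projects and any way of learning about them.

The bounds are informative when no single project is worth much relative to the whole portfolio. They say little when one project can supply nearly all of $V$. Proposition 2 covers that case when its assumptions hold. Note also that the size of (6), unlike that of (2), grows polynomially with $1/(1-\beta)$.

These rules suggest what should replace an index policy. A project's priority and its plan for being discarded depend only on its own history and private randomisation. The plans are calibrated once, to the whole portfolio. That calibration is why the argument of Banks and Sundaram does not apply.

## 5 Extensions

### 5.1 Costly Trials and Unequal Maintenance Costs

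Proposition 2 survives, with a smaller constant, when losses on trials and differences in maintenance costs are bounded.

**Proposition 5.** *Suppose that $c\le c(x)\le\lambda c$ and $r(x)\ge-\kappa c$ for all $x$, where $c>0$, $\lambda\ge1$ and $\kappa\ge0$. Put $A=\kappa+5\lambda/4$. Solve (2) with common cost $c$ and use the countdown rule with $q=1/(A+1)$. This rule earns at least $V/(A+3)$.*

### 5.2 Unrestricted Maintenance Costs

Some restriction on costs is needed for a constant-factor guarantee. By (1), the value of the best single project is within a factor $n$ of $V$. In general it is hard to do much better.

**Proposition 6.** *For every $\varepsilon>0$, it is NP-hard to approximate $V$ within a factor $n^{1-\varepsilon}$ when maintenance costs may depend on the state. This holds even if successes accumulate and all rewards are 0 or 1.*

## 6 Conclusion

Going with the loser is a large effect once there are many projects. With a common cost and nonnegative rewards, ruling it out can cost a factor of order $\sqrt n$. Yet plans computed project by project recover a constant share of the optimum under those assumptions. When successes accumulate, they recover all of it but one project's value and upkeep, up to an arbitrarily small error.

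I do not claim that $3/10$ is the best possible constant. Two questions remain open for a common cost. The first is whether there is a polynomial-time approximation scheme when rewards are nonnegative. The second is whether a constant share can be computed efficiently when losses on trials are unrestricted.

## References

Altman, E. (1999). *Constrained Markov Decision Processes*. Chapman and Hall/CRC.

Banks, J. and R. Sundaram (1994). Switching costs and the Gittins index. *Econometrica 62*, 687–694.

Bowers, R., E. Lindgren, and B. Waggoner (2025). Combinatorial Markov search. arXiv:2502.08976.

Bruggmann, S. and R. Zenklusen (2022). An optimal monotone contention resolution scheme for bipartite matchings via a polyhedral viewpoint. *Mathematical Programming 191*, 795–845.

Chawla, S., D. Christou, A. Harlev, and Z. Scully (2024). Combinatorial selection with costly information. arXiv:2412.03860.

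Engels, D., D. Karger, S. Kolliopoulos, S. Sengupta, R. Uma, and J. Wein (2003). Techniques for scheduling with rejection. *Journal of Algorithms 49*, 175–191.

Farias, V. and R. Madan (2011). The irrevocable multiarmed bandit problem. *Operations Research 59*, 383–399.

Forand, J. G. (2010). Keeping your options open. Rochester Center for Economic Research Working Paper 557. Published in *Journal of Economic Dynamics and Control 53* (2015), 47–68.

Gittins, J. (1979). Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society B 41*, 148–177.

Glazebrook, K. (1979). Stoppable families of alternative bandit processes. *Journal of Applied Probability 16*, 843–854.

Guha, S. and K. Munagala (2007). Approximation algorithms for budgeted learning problems. *Proceedings of STOC*.

Gupta, A., R. Krishnaswamy, M. Molinaro, and R. Ravi (2011). Approximation algorithms for correlated knapsacks and non-martingale bandits. *Proceedings of FOCS*.

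Ma, W. (2018). Improvements and generalizations of stochastic knapsack and Markovian bandits approximation algorithms. *Mathematics of Operations Research 43*, 789–812.

Motwani, R., S. Phillips, and E. Torng (1994). Nonclairvoyant scheduling. *Theoretical Computer Science 130*, 17–47.

Skutella, M., M. Sviridenko, and M. Uetz (2016). Unrelated machine scheduling with stochastic processing times. *Mathematics of Operations Research 41*, 851–864.

Varaiya, P., J. Walrand, and C. Buyukkoc (1985). Extensions of the multiarmed bandit problem: the discounted case. *IEEE Transactions on Automatic Control 30*, 426–439.

Weber, R. and G. Weiss (1990). On an index policy for restless bandits. *Journal of Applied Probability 27*, 637–648.

Whittle, P. (1980). Multi-armed bandits and the Gittins index. *Journal of the Royal Statistical Society B 42*, 143–149.

Whittle, P. (1988). Restless bandits: activity allocation in a changing world. *Journal of Applied Probability 25A*, 287–298.

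Zhang, X. and P. Frazier (2021). Restless bandits with many arms: beating the central limit theorem. arXiv:2107.11911.

Zhang, X. and P. Frazier (2022). Near-optimality for infinite-horizon restless bandits with many arms. arXiv:2203.15853.

Zuckerman, D. (2007). Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing 3*, 103–128.

## A Appendix

**Proof of Lemma 1.** Use the ending form and fix an optimal policy. Translate each of its periods into instructions as follows.

- Projects that the policy discards are discarded at their current level.
- If $m\ge2$ projects remain, they all step down to level $m$, and the chosen one is tried.
- If one project remains, it commits. It collects $v$, which is the policy's continuation payoff.
- If a trial ends experimentation, all other projects are discarded.

Along every history, at most $m$ projects reach level $m$ and at most one run is final. A trial at level $m$ incurs a maintenance cost of exactly $c(m-1)$. The induced plans therefore satisfy the constraints of (2) and have $R-C=V$. □

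**Proof of Lemma 2.** Draw all the runs and retention decisions in advance, independently. Runs are almost surely finite because $\delta\ge1-\beta$. Replacing the payoffs that follow a commitment in state $x$ by their conditional mean $v(x)$ leaves the expected reward unchanged.

Suppose that $i$ is retained and that no other retained project has a final run. Then the whole run of $i$ is carried out, whatever the order. This event has probability $q_i\prod_{j\ne i}(1-q_jf_j)$ and is independent of the run of $i$. Outside this event, $i$ contributes a nonnegative amount. Summing over $i$ gives (3). □

**Proof of Proposition 1.** *Part i.* Take plans that solve (2), with totals $R$ and $C$, and let $K=\lceil\sqrt n\rceil$. Modify each plan so that it commits on reaching level $K$.

This does not lower $R_i$, because $v\ge0$ and $v\ge r+\beta Pv$. The probabilities of final runs now sum to at most $\sum_i(f_i+a_i(K))\le K+1$. All remaining trials are at levels above $K$, so their expected total number $T'$ satisfies $cKT'\le C$.

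Execute the modified plans in the given order, retaining each project with probability $p=1/(2K+2)$. By Lemma 2, the expected reward is at least
$$p\big(1-p(K+1)\big)R=pR/2.$$
A trial of $i$ costs at most $c$ times the number of other retained projects. That number is independent of the run and retention of $i$. The expected cost is therefore at most
$$c\cdot pT'\cdot pn\le p^2\frac nKC\le p^2KC\le pC/2.$$
The payoff is at least $pU/2=U/(4K+4)\ge V/(4\sqrt n+8)$.

*Part ii.* Let $c=1$. Each project is new, good or dead, and all start new.

- A new project pays 0. It becomes good with probability $1/m$ and dead otherwise.
- A good project pays $m$. It becomes dead with probability $1/T$ and stays good otherwise.
- A dead project pays 0 and stays dead.

Thus $v(\text{good})\le mT$ and $v(\text{new})\le T$. A good project has a strictly higher index than a new one, because no trial pays more than $m$ and the first trial of a new project pays 0.

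A policy that stays with the winner never tries a new project while it maintains a good one. It therefore never maintains two good projects. A policy that never returns has at most one good project that it may still try.

For either kind of policy, let $\sigma$ be the first period in which at most $m$ projects remain after discarding. Before $\sigma$, at least $m$ projects are idle, so each period's payoff is at most 0. From $\sigma$ on, rewards can come only from at most one project that is then good and at most $m$ that are then new. By (1), the policy earns at most $2mT$.

Now consider the policy that tries every project once, keeps $J=\min\{B,m\}$ of the $B$ good ones, and exploits these one after another, discarding each when it dies. The variable $B$ is binomial with mean $m$ and variance at most $m$. Hence
$$\mathbf EJ=m-\tfrac12\mathbf E|B-m|\ge m-\tfrac12\sqrt m\ge m/2.$$
Without discounting, this policy earns at least
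$$T\,\mathbf E\sum_{j=0}^{J-1}(m-j)-n^2\ \ge\ \frac{Tm}2\,\mathbf EJ-n^2\ \ge\ \frac{Tm^2}4-n^2 .$$
Its expected duration is finite, so its discounted payoff converges to its undiscounted payoff as $\beta\to1$. Taking $T$ large and then $\beta$ close to 1 gives $V\ge2Tm^2/9$. Then $2mT\le9V/m$. □

**Proof of Proposition 2.** By (4), $1-q_jf_j=e^{-qf_j}$. Also $q_ie^{qf_i}\ge q$, since $e^z-1\ge z$. Because $\sum_jf_j\le1$,

$$q_i\prod_{j\ne i}(1-q_jf_j)\ge q_ie^{qf_i}e^{-q}\ge qe^{-q}.\tag{7}$$

By Lemma 2, the expected reward is at least $qe^{-q}R$.

For the cost, draw the runs, the retention decisions and the tie-breaking order in advance. Suppose $j$ is idle during a level-$m$ trial of $i$. Then $j$ is retained. If $j$ follows $i$ in the tie-breaking order, its pending level is at most $m$, so its run reaches level $m$. If $j$ precedes $i$, its pending level is at most $m-1$, so $m\ge3$ and its run reaches level $m-1$.

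Let $Z_i(m)$ count the projects $j\ne i$ that meet these necessary conditions. It is independent of the run and retention of $i$. With the convention $a_j(1)=0$,
$$\mathbf EZ_i(m)\le\frac q2\sum_j\big(a_j(m)+a_j(m-1)\big).$$
By the constraints in (2), this is at most $q$ for $m=2$ and at most $q(m-\frac12)$ for $m\ge3$. In both cases it is at most $\frac54q(m-1)$. No maintenance is paid after a commitment. The expected cost is therefore at most

$$c\sum_i\sum_mq_iT_i(m)\,\mathbf EZ_i(m)\le\tfrac54q^2C.\tag{8}$$

At $q=0.49$ we have $e^{-q}>0.6126>0.6125=\frac54q$. So the payoff is at least $qe^{-q}(R-C)\ge0.3\,U$. Lemma 1 completes the proof. □

**Proof of Proposition 3.** *Part i.* By Lemma 2 and (7), the expected reward is at least $qe^{-q}R$.

Let $\mu_k$ be the expected number of the $n$ runs that contain at least $k$ trials. When project $i$ has its $k$th trial, every idle project has had at least $k-1$ trials and has another pending. So every idle project is retained and has a run with at least $k$ trials. By independence, the expected cost is at most $cq^2\sum_k\mu_k^2$.

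Let $\mu_k(m)$ be the expected number of runs whose $k$th trial is at level $m$. A run whose $k$th trial is at level $j$ or below reaches level $j$. Thus $\sum_{m\le j}\mu_k(m)\le j$ for $j\ge2$. Since all levels are at least 2,
$$\sum_m(m-1)\mu_k(m)=\sum_{j\ge1}\sum_{m>j}\mu_k(m)\ge h(\mu_k),\qquad\text{where } h(\mu)=\mu+\sum_{j\ge2}(\mu-j)^+ .$$

We have $h(0)=0$. For integers $N\ge1$, we have $h(N)=1+N(N-1)/2$, so
$$h(N)-\tfrac7{16}N^2=\tfrac1{16}(N-4)^2\ge0.$$
Between consecutive integers $h$ is linear and $\mu^2$ is convex. Hence $h(\mu)\ge\frac7{16}\mu^2$ for all $\mu\ge0$. Summing over $k$ shows that the expected cost is at most $\frac{16}7q^2C$.

At $q=0.318$ we have $e^{-q}>0.727>\frac{16}7q$. So the payoff is at least $qe^{-q}U\ge0.23\,V$.

*Part ii.* Let $c=0$ and let successes accumulate. Each project pays 1 on its $\tau$th trial, where $\tau\ge2$, and nothing otherwise. If a rotating policy collects $N$ payments, none arrives before period $N(\tau-1)$. It therefore earns at most
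$$\max_{N\ge0}N\beta^{N(\tau-1)}\le\frac1{e(\tau-1)\ln(1/\beta)}.$$
Completing the projects one at a time earns $\beta^{\tau-1}(1-\beta^{n\tau})/(1-\beta^\tau)$. Let $n\to\infty$, then $\beta\to1$, then $\tau\to\infty$. The ratio of the upper bound to this payoff tends to $1/e$. □

**Proof of identity (5).** Let $S_t$ be the sum of $s$ over the projects held at the start of period $t$, so that $S_0=S$. Condition on the history and on the decisions of period $t$. Then $S_t-\beta\,\mathbf ES_{t+1}$ is the sum of

- $s(y)$ for each project discarded in state $y$,
- $(1-\beta)s(y)=c(y)$ for each project idle in state $y$, and
- $s(x)-\beta Ps(x)=\hat r(x)-r(x)$ for the project tried in state $x$, if any.

This sum is the period's credits minus its payoff. Multiply by $\beta^t$, take expectations and sum over $t$. Since $S_t$ is bounded, the sum telescopes to $S$. □

**Proof of Lemma 3.** Give a trial made in period $t$ the date $t+1$, and a discard made in period $t$ the date $t$. Each project's dates are nondecreasing and at most $L$. At most $\ell$ trials in total are dated $\ell$ or earlier. The induced dated plans are therefore feasible in (6).

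Let $z_{it}$ be the credit of project $i$ in period $t$. Let $K_{it}$ be the number of its trials in periods $0,\dots,t$. A trial in period $t$ that follows $k$ earlier trials has weight $\beta^{t+1+k}=\beta^{t+K_{it}}$ in the objective of (6). A discard has weight $\beta^{t+k}=\beta^{t+K_{it}}$. Hence, by (5),

$$V'-W\le\mathbf E\sum_i\sum_t\beta^t(1-\beta^{K_{it}})z_{it}.$$

Let $I_{iu}$ indicate that $i$ is tried in period $u$. Then $1-\beta^{K_{it}}=(1-\beta)\sum_{u\le t}I_{iu}\beta^{K_{iu}-1}$. Exchanging the sums gives

$$V'-W\le(1-\beta)\,\mathbf E\sum_i\sum_uI_{iu}\,\beta^{K_{iu}-1}\sum_{t\ge u}\beta^tz_{it}.\tag{9}$$

The function $w$ satisfies $w\ge s$, $w\ge\beta w$ and $w\ge\hat r+\beta Pw$. The last inequality is $v\ge r+\beta Pv$ rewritten. The three inequalities correspond to discarding, idling and trying. By backward induction, given the history up to a decision to try $i$ in period $u$, the innermost sum in (9) has expectation at most $\beta^uw(x_u)$.

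The factor $I_{iu}\beta^{K_{iu}-1}$ is determined by that history and lies between 0 and $I_{iu}$. Since $w\ge0$ and at most one project is tried in each period, the lemma follows. □

**Proof of Lemma 4.** First, every solution of (6) has $y_i(\ell)\ge0$ for all $i$ and $\ell$. Suppose instead that $y_i(\ell)<0$.

If $\ell<L$, give the date $\ell+1$ to every instruction of $i$ dated $\ell$. Dates remain nondecreasing and no count $N_i(\cdot)$ rises. The objective changes by $(\beta^{\ell+1}-\beta^\ell)y_i(\ell)>0$.

If $\ell=L$, replace the first instruction of $i$ dated $L$ by a discard. The constraints still hold, earlier scores are unchanged, and $y_i(L)$ becomes nonnegative. Both cases contradict optimality.

Now draw the runs in advance. Under the calendar rule, an instruction of $i$ that is dated $\ell$ and follows $k$ trials of $i$ is carried out in period $k+M_i(\ell)$, where
$$M_i(\ell)=\sum_{j<i}N_j(\ell)+\sum_{j>i}N_j(\ell-1),\qquad N_j(-1)=0.$$
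The variable $M_i(\ell)$ is independent of the run of $i$. By (5), the rule earns
$$\sum_i\sum_\ell\mathbf E\big[\beta^{M_i(\ell)}\big]\,y_i(\ell)-S.$$
The constraints in (6) give $\mathbf EM_i(\ell)\le\ell$. Jensen's inequality then gives $\mathbf E\beta^{M_i(\ell)}\ge\beta^\ell$. Since $y_i(\ell)\ge0$, the payoff is at least $W$. □

**Proof of Proposition 4.** The choice of $L$ gives $n\beta^L\le\varepsilon$.

*Part i.* Follow an optimal policy, but quit in period $L$. By (1), this loses at most $n\beta^L\bar v\le\varepsilon\bar v$. The deduction in Lemma 3 is at most $\Delta$. Lemma 4 gives the result.

*Part ii.* Fix an optimal stationary policy. Let $\tau_m$ be the expected discounted number of periods in which it holds exactly $m$ projects after discarding. Put $B_m=c\sum_{j=2}^m(j-1)\tau_j$, with $B_1=0$.

Consider the first period in which at most $m$ projects remain after discarding. From then on, the expected discounted maintenance cost is $B_m$. By (1), the expected discounted rewards are at most $m\bar v$. The continuation payoff is nonnegative, since quitting is possible. Hence $B_m\le m\bar v$. Summation by parts gives
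$$c\sum_{m=2}^n\tau_m=\sum_{m=2}^{n-1}\frac{B_m}{m(m-1)}+\frac{B_n}{n-1}\le\bar v\Big(1+\sum_{j=1}^{n-1}\frac1j\Big)\le(2+\ln n)\bar v .$$

Now follow this policy, but quit in period $L$ or as soon as it would hold a single project, whichever comes first. This loses at most $(1+\varepsilon)\bar v$. Since $w\le\bar v+c/(1-\beta)$, the deduction in Lemma 3 is at most
$$\bar v+c\sum_{m\ge2}\tau_m\le(3+\ln n)\bar v.$$
Lemma 4 gives the result.

*Part iii.* Take two projects and $c=1-\beta$. Each pays nothing on its first trial. It then becomes, with equal probabilities and forever, either good (paying $1-\beta$ per trial) or dead. Thus $\Delta=2$. Testing the projects in turn and keeping only the first good one earns an amount that tends to $3/4$ as $\beta\to1$.

Given independent plans, let $H_i\le\infty$ be the number of paying trials that plan $i$ orders if its project is good. Put $u_i=1-\beta^{H_i}$. If only $i$ is good, the payoff is at most $u_i$. If neither is good, it is at most 0.

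If both are good, no period has a positive payoff until one is discarded, which takes at least $\min\{H_1,H_2\}$ periods. The payoff is then at most $1-\min\{u_1,u_2\}$. The expected payoff is therefore at most
$$\tfrac14\,\mathbf E\big[u_1+u_2+1-\min\{u_1,u_2\}\big]\le\tfrac12 .$$
For $\beta$ close to 1, the loss exceeds $2/9=\Delta/9$. □

**Proof of Proposition 5.** Lowering all maintenance costs to $c$ cannot lower the optimal value, so $V\le U$ by Lemma 1.

Write $R=R^+-R^-$, where $R^+$ collects positive trial rewards and commitment values, and $R^-$ collects losses on trials. Every trial loses at most $\kappa c$ and contributes at least $c$ to $C$. Hence $R^-\le\kappa C$.

The proof of Lemma 2 and inequality (7) show that expected gains are at least $qe^{-q}R^+$. Expected losses on trials are at most $qR^-$. By (8), expected maintenance costs are at most $\frac54\lambda q^2C$. Since $q-qe^{-q}\le q^2$, the payoff is at least
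$$qe^{-q}R-q^2R^--\tfrac54\lambda q^2C\ \ge\ qe^{-q}R-Aq^2C.$$
With $q=1/(A+1)$ we have $Aq^2=q(1-q)\le qe^{-q}$. The payoff is therefore at least
$$qe^{-q}U\ge\frac{A}{(A+1)^2}\,U\ge\frac{U}{A+3},$$
where the last step uses $A\ge1$. □

**Proof of Proposition 6.** Take a graph with $n$ vertices, edges numbered $e=1,\dots,M$, and independence number $\alpha$. Assume $M\ge1$. Put
$$\Lambda=4Mn,\qquad p_e=\Lambda^{-e},\qquad 1-\beta=\frac1{4n(2\Lambda^M+n)}.$$

Each vertex is a project. It has one stage for each incident edge and passes through these stages in increasing order of $e$. In stage $e$ its maintenance cost is $p_e$. A trial in that stage pays 0 and completes the stage with probability $p_e$. After its last stage the project has no maintenance cost, pays 1 on its next trial, and pays nothing afterwards. The instance has polynomial size. I show that $\alpha-\frac12\le V\le\alpha$.

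For the upper bound, use the ending form and fix any policy. Let $Y_e$ count the trials of an endpoint of $e$ in stage $e$ during which the other endpoint is maintained and has not completed stage $e$. In each such trial the other endpoint costs at least $p_e$. Different edges count different trials. The expected maintenance cost is therefore at least $\sum_ep_e\mathbf EY_e$.

If both endpoints of $e$ pay their reward, then one of the trials counted by $Y_e$ completed stage $e$. This has probability at most $p_e\mathbf EY_e$. Any set of vertices has size at most $\alpha$ plus the number of edges inside it. Applying this to the set of projects that pay shows that the expected reward is at most $\alpha+\sum_ep_e\mathbf EY_e$. Hence $V\le\alpha$.

For the lower bound, keep a maximum independent set. Always try the project in the lowest-numbered stage, and collect the rewards once all stages are complete. No two kept projects share a stage. During stage $e$, which lasts $1/p_e$ periods on average, each idle project therefore costs at most $p_e/\Lambda$. The expected total cost is at most $Mn/\Lambda=1/4$. The expected duration is at most $2\Lambda^M+n$, so discounting lowers the total reward by at most $1/4$. Hence $V\ge\alpha-\frac12\ge\alpha/2$.

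Zuckerman (2007) proved that, for every $\varepsilon>0$, approximating the clique number of an $n$-vertex graph within a factor $n^{1-\varepsilon}$ is NP-hard. The same holds for the independence number, by complementing the graph. Applying this with $\varepsilon/2$ absorbs the factor 2 and proves the proposition. □
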